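# Temporal Network Sampling Is Optimal for Motif Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal networks arrive as long streams of timestamped interactions, and their motif counts are usually estimated from a small weighted sample. However, it has not been known in general how much is lost by using a sample instead of an arbitrary data structure. In this work, we give a single-pass, fixed-size, unbiased sampling algorithm that loses very little. If any randomized streaming algorithm approximates a family of $k$-event motif counts within a constant factor using $s$ bits, then our sample of $O(k^2s/\varepsilon^2)$ interactions approximates each count within $1\pm\varepsilon$. This holds for temporally weighted, ordered, and $\Delta$-temporal motifs, global or local, on every class of streams closed under deleting and repeating interactions. The proof uses a new concentration inequality for polynomials under adaptive sampling. In addition, we determine, up to logarithmic factors and for every underlying graph, the space needed to preserve all local counts of motifs whose consecutive events share a vertex. It is $\sum_v\deg(v)^{\lceil k/2\rceil}$ for ordered motifs and $\sum_v\deg(v)^k$ for $\Delta$-temporal motifs.

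## 1 Introduction

Communication, trade, and physical contact are recorded as sequences of timestamped interactions, known as *temporal networks* [2]. Much of their structure is described by counts of *motifs*, which are small patterns of interactions. A pattern may be weighted by the age of its events [1], or its events may be required to occur in a given order within a time window [3]. Since the same link can be active again and again, the stream can be far larger than the underlying graph, and it must be summarized as it arrives.

A common summary is a weighted sample [1, 4–7]. A sample is itself a temporal network, so it can be passed to existing software, and it yields unbiased estimates. Streaming algorithms are free to do much more. They can keep random linear projections [8, 9], tables of partial matches [3], or any other encoding of the past.

Ahmed, Duffield, and Rossi [1] asked how representative a single-pass sample can be of the temporal characteristics of a network. They proposed a fixed-size reservoir with unbiased product estimators and measured its accuracy experimentally. Two questions remain. Which interactions should be kept, and could some other use of the same memory do much better? To our knowledge, the optimality of sampling has been established only case by case, each time by matching an algorithm to a lower bound designed for that problem [10–12].

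In this paper, we answer both questions for all motifs at once. Our algorithm scores each stored interaction by the largest share of a count that it could still carry. When the reservoir overflows, it doubles or discards the interaction of lowest score. If that score is small, such steps preserve the counts. If all scores are large, then the reservoir itself can be turned into a hard input for every streaming algorithm. The second step uses the feature of temporal networks emphasized in [1]: links repeat, so a weighted sample of a valid input is again a valid input.

**Summary of Contributions:**

- We prove that any $s$-bit streaming algorithm for motif counts, even one with a crude approximation factor $\alpha$, can be replaced by an unbiased sample of $O(\alpha k^2s/\varepsilon^2)$ interactions (Theorem 3 and Corollary 1). The sampler needs no knowledge of that algorithm.
- We prove a sub-Gaussian inequality for nonnegative multilinear polynomials under adaptive resampling, with no dependence on the number of resampling steps (Theorem 2).
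- We determine the optimal space for local motif counts on every underlying graph (Theorem 4). For ordered motifs, approximation lowers the exponent from $k$ to $\lceil k/2\rceil$. A time window removes this saving.

**Table 1: Summary of notation.**

| Symbol | Meaning |
|---|---|
| $E$, $N$ | Input stream, and a known bound on its length |
| $R$, $m$, $w_i$ | Weighted sample, sample size, and weight of interaction $i$ |
| $\mathcal C$, $\mathcal Q$ | Class of possible streams, and family of statistics |
| $k$ | Maximum number of events in a motif |
| $F$ | A continuation of the stream |
| $\sigma_i$ | Score of interaction $i$ |

## 2 Sampling Framework

### 2.1 Notation & Problem Definition

**Records, Interactions, and Streams.** A *record* $r=(e,t)$ consists of a link $e$ and a real timestamp $t$. A *stream* $E$ is a finite sequence of records with nondecreasing timestamps. Its entries are *interactions*, and $|E|$ is their number. A record may occur several times, as in a burst within one clock tick. We write $x_r(E)$ for its multiplicity and $EF$ for the concatenation of two streams.

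**Samples and Rescalings.** A *rescaling* of $E$ replaces each interaction $i$ by $w_i$ consecutive copies, where $w_i\ge0$ is an integer. We identify a weighted sample with the corresponding rescaling. Only entries of positive weight are stored, and their number is the sample size.

We fix a class $\mathcal C$ of streams that is **closed under rescaling**. Examples are all streams on $n$ vertices, all streams over the links of a given graph, and all streams whose underlying graph is planar, has bounded degree, or has a bounded number of links. The input is a stream $E\in\mathcal C$ with $|E|\le N$, chosen independently of the algorithm's random bits.

### 2.2 Motif Statistics

**Definition 1 (Motif Statistic).** A motif statistic of order $k$ is a function
$$f(E)=\sum_{J}a_J\prod_{r\in J}x_r(E),\qquad a_J\ge0,$$
where $J$ ranges over sets of at most $k$ distinct records.

The coefficients may depend arbitrarily on links and timestamps. The definition therefore includes the following.

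- The link strength $C_{e,t}=\sum_{u\le t}\mathrm e^{-(t-u)/\delta}x_{(e,u)}$, with this or any other decay function.
- The temporally weighted count $\sum_h\prod_{e\in h}C_{e,t}$ of [1], where $h$ ranges over the copies, not necessarily induced, of a pattern with at most $k$ links.
- The $\Delta$-temporal motif counts of [3], whose events have strictly increasing timestamps spanning at most $\Delta$. We call the case $\Delta=\infty$ an *ordered* motif.
- Any of these restricted to a vertex, a link, or a period of time, and any nonnegative combination of them.

A constant term $a_\emptyset=T$ is allowed. Relative error $\varepsilon$ then means error $\varepsilon(\text{count}+T)$, which expresses that counts far below $T$ are of no interest.

We fix a family $\mathcal Q$ of statistics of order $k$. The query $f\in\mathcal Q$ is revealed after the stream has been read.

### 2.3 The Benchmark

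We compare our sampler with a competitor that is stronger than any streaming algorithm. A *continuation* of a stream $R$ is a stream $F$ with $|F|\le N$ and $RF\in\mathcal C$.

**Definition 2 (Summary).** Let $s,\alpha\ge1$. An $(s,\alpha)$-summary for $E$ consists of an encoder and a decoder that share random bits. The encoder maps each rescaling $R$ of $E$ with $|R|\le3N$ to $s$ bits. Given these bits, any continuation $F$ of $R$, and any $f\in\mathcal Q$, the decoder returns a number in $[f(RF),\alpha f(RF)]$ with probability at least $2/3$.

Both parties have unlimited computing power, and both may be designed for the particular stream $E$.

## 3 Proposed Algorithm

**Setup and Key Intuition.** An interaction can safely be put at risk if no possible future makes it responsible for much of an answer. For an entry $i$ of a weighted sample $R$, let $f_i(RF)$ be the amount by which $f(RF)$ drops when $w_i$ is set to zero. The *score* of $i$ is
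$$\sigma_i(R)=\max\left\{\frac{w_i}{N},\ \sup_{f\in\mathcal Q,\ F}\frac{f_i(RF)}{f(RF)}\right\},\tag{1}$$
where $F$ ranges over the continuations of $R$, and $0/0=0$. We call $f_i/f$ the *share* of $i$ in $f$. The first term in (1) controls the total weight of the sample.

**Short Continuations.** Call $F$ *short* if it consists of at most $2k^3$ interactions, each repeated the same number of times. Let $\tilde\sigma_i$ be defined by (1) using only short continuations.

**Lemma 1.** $\sigma_i/4\le\tilde\sigma_i\le\sigma_i$.

> **Algorithm 1: Least-Score Sampling**
>
> **Input:** sample size $m$, length bound $N$, class $\mathcal C$, family $\mathcal Q$.
>
> 1. Start with an empty sample $R$.
> 2. When an interaction arrives, append it to $R$ with weight $1$.
> 3. While $R$ has $m+1$ entries, find the earliest entry $i$ minimizing $\tilde\sigma_i(R)$ and toss a fair coin. On heads, double $w_i$. On tails, remove $i$.
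>
> **Output:** on query $f$, return $f(R)$.

**Computational Complexity.** Step 3 tosses at most two coins per arrival in expectation. Suppose there are $U$ possible records, and that the coefficients $a_J$ and membership in $\mathcal C$ can be computed in polynomial time. A short continuation takes $O(k^3)$ words to describe. For fixed $k$, the scores can therefore be computed by enumeration in time polynomial in $m,N,U$, and $|\mathcal Q|$. Our concern is memory, and we do not claim that this running time is practical.

## 4 Unbiased and Optimal Estimation

In this section, we state the guarantees of Algorithm 1. All proofs are in Appendix A. Each statement also holds at any fixed intermediate time, by applying it to the prefix read so far.

**Unbiasedness.** As in [1, 7], products of weights are unbiased.

**Theorem 1 (Unbiased Estimation).** *For every set $J$ of at most $m$ interactions, the final weights satisfy $\mathbb E\prod_{i\in J}w_i=1$. Hence $\mathbb E f(R)=f(E)$ for every motif statistic of order at most $m$, whether or not it lies in $\mathcal Q$.*

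**Concentration.** An interaction may be resampled many times, and each step changes the importance of the others. The next theorem controls the combined effect. For a multilinear polynomial $f(w)$, write $f_i=w_i\,\partial f/\partial w_i$.

**Theorem 2 (Concentration under Adaptive Resampling).** *Let $f$ be multilinear of degree at most $k$, with nonnegative coefficients. Start at $w=\mathbf 1$. At each step, either stop or choose, depending arbitrarily on the past, an index $i$ with*
$$f_i(w)\le\tau\max\{f(w),f(\mathbf 1)\},$$
*and replace $w_i$ by $0$ or $2w_i$ with equal probability. Then, for $0<\varepsilon\le1$,*
$$\mathbb P\big(|f(w)-f(\mathbf 1)|>\varepsilon f(\mathbf 1)\text{ at some step}\big)\le2\exp\left(-\frac{\varepsilon^2}{96k\tau}\right).$$

**Optimality.** We can now state the main result.

**Theorem 3 (Optimality of Sampling).** *There is an absolute constant $c>0$ such that the following holds. If the input $E$ has an $(s,\alpha)$-summary, then for every $f\in\mathcal Q$ and $0<\varepsilon\le1$, Algorithm 1 satisfies*
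$$\mathbb P\big(|f(R)-f(E)|>\varepsilon f(E)\big)\le4\exp\left(-\frac{c\,\varepsilon^2m}{\alpha k^2s}\right).$$

The algorithm is not told $s$, $\alpha$, or $\varepsilon$. On each input, its accuracy is governed by the best summary for that input.

**Corollary 1 (Streaming Algorithms Can Be Replaced by Samples).** *Suppose a randomized single-pass algorithm with $s\ge1$ bits of memory approximates each $f\in\mathcal Q$ within a factor $\alpha$, in the sense of Definition 2, on every stream in $\mathcal C$ of length at most $4N$. Let $0<\beta\le1/2$. Then Algorithm 1 with*
$$m=O\big(\alpha k^2s\,\varepsilon^{-2}\log(1/\beta)\big)$$
*approximates each $f\in\mathcal Q$ within $1\pm\varepsilon$, with probability at least $1-\beta$, on every stream in $\mathcal C$ of length at most $N$. With $U$ possible records, this guarantee can be met in $O(m\log(NU))$ bits.*

Thus, at constant accuracy, the optimal sample size, the optimal streaming space, and the two-party one-way communication cost all agree, up to a factor $O(k^2\log(NU))$ and a factor $4$ in the stream length. Moreover, every constant-factor algorithm can be upgraded to an approximation scheme.

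The corollary also gives new sample sizes directly. For example, the usual dynamic program counts the time-respecting walks of each length up to $k$ that end at each of $n$ vertices, using $O(kn)$ counters. Hence a sample of $\tilde O_k(n/\varepsilon^2)$ interactions preserves all these counts, even if the network has $n^2$ links. It therefore preserves every truncated Katz-type centrality formed from them.

**The Role of Repetition.** The competing algorithm must tolerate repeated records. If its input format forbids equal timestamps, we restrict $\mathcal C$ to streams in which different records have different timestamps, and spread the copies of each record over an arbitrarily short interval. This changes an exponentially weighted count by an arbitrarily small relative amount. It leaves an ordered count unchanged unless two consecutive events of the motif use the same link. Classes that cap link multiplicities, such as simple graph streams, are outside the scope of Corollary 1.

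## 5 Optimal Sample Sizes

We now compute the optimum for a strong notion of a representative sample, in which every motif is preserved at every location.

Fix a simple graph $G=(V,K)$ with at least one link, and let $\mathcal C$ contain all streams over $K$. A *chain* is a sequence of links $u=(u_1,\dots,u_l)$ in which consecutive links are equal or share a vertex. Stars, time-respecting walks, and all motifs on at most three vertices give chains.

Let $Z_u$ count the tuples of interactions on $u_1,\dots,u_l$ with strictly increasing timestamps. For $0<\Delta<\infty$, let $Z_u^\Delta$ count those that span at most $\Delta$. Put
$$D_j=\sum_{v\in V}\deg(v)^j,\qquad h=\lceil k/2\rceil.$$

**Theorem 4 (Degree-Moment Law).** *Let the queries range over all chains of length at most $k$, and let $N\ge2$, $0<\varepsilon\le1$, and $0<\beta\le1/2$.*

*(i) With $m=O_k(\varepsilon^{-2}D_h\log N\,\log(|K|/\beta))$, Algorithm 1 preserves all counts $Z_u$ simultaneously within $1\pm\varepsilon$, with probability at least $1-\beta$. If $N\ge D_h$, every randomized single-pass algorithm needs $\Omega_k(D_h)$ bits even to decide, with probability $2/3$, whether a queried count is zero.*

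*(ii) Both statements hold for the counts $Z_u^\Delta$, with $D_k$ in place of $D_h$.*

*(iii) If $N\ge D_k$, returning a queried count $Z_u$ exactly, with probability $2/3$, requires $\Omega_k(D_k)$ bits.*

Totals and per-vertex counts are sums of these local counts, so the same sample preserves them too. To allow arbitrary sequences of links, replace $D_j$ by $|K|^j$. This is the case in which $G$ is a star.

**Table 2: Space for all local counts of at most $k$ events, up to logarithmic factors.**

| Motif notion | General $k$ | $k=3$ |
|---|---|---|
| Temporally weighted, fixed $\delta$ (one counter per link) | $D_1$ | $\sum_v\deg(v)$ |
| Ordered | $D_{\lceil k/2\rceil}$ | $\sum_v\deg(v)^2$ |
| $\Delta$-temporal | $D_k$ | $\sum_v\deg(v)^3$ |

Ahmed et al. preferred temporally weighted motifs to windowed ones on modeling grounds. Table 2 shows that the two notions also differ polynomially in the memory they require.

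## 6 Related Work

Sampling estimators for temporal motifs have been built from time windows [4, 5], individual interactions [6], and weighted reservoirs of links [1]. The martingale view of product estimators appears in [7]. These works analyze particular estimators and do not compare them with arbitrary streaming algorithms.

The closest result in spirit is due to Alon, Gibbons, Matias, and Szegedy [10]. They showed that sampling is essentially optimal in the worst case for the size of a two-table join, given a lower bound on that size. Our proof of Theorem 3 makes no use of graph structure, so it also applies to joins of any fixed number of distinct tables with repeated tuples. For simple graph streams, sampling is optimal for triangles [11], and optimal among linear sketches for subgraphs of bounded-degree graphs [12]. These two results concern classes that are not closed under repetition, and are incomparable with ours. Li, Nguyen, and Woodruff [13] proved that algorithms for streams with deletions can be replaced by linear sketches. Corollary 1 is a counterpart for motif counts in streams with repetitions.

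Several of our ingredients have earlier sources. The score (1) is a form of the sensitivity of Langberg and Schulman [14]. Repeated resampling was analyzed as a martingale, for sums of matrices, in [15]. Kim and Vu [16] proved concentration for polynomials of independent variables, whereas Theorem 2 allows adaptive choices. Our lower bounds use the indexing argument [17]. Brakensiek and Guruswami [18] showed that individually indispensable constraints govern the size of sparsifiers for constraint satisfaction. Their objectives are linear in the sampled weights, and their sparsifiers preserve exponentially many queries at once, which we do not attempt.

In Theorem 4, the forward and backward ratio sums resemble online and reverse-online leverage scores [19, 20]. The exponent $\lceil k/2\rceil$ appears in the work of Kátai-Urbán et al. [21], who estimated the number of possible sets of subsequences of length at most $k$. Our lower bound in part (i) is of the same kind. The upper bound shows that a sample of essentially this size preserves the counts as well. Part (iii) uses the classical commutator construction.

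## 7 Conclusion

This work showed that, in temporal networks with unrestricted repetition, one unbiased reservoir algorithm competes with every streaming algorithm for every family of motif counts. It also identified the optimal sample size for local counts as a moment of the degree sequence. The results do not cover induced motifs, burstiness, or persistence, which are not statistics of the form in Definition 1. Extensions to these statistics and to capped multiplicities, and fast approximations of the scores, remain open.

## References

[1] N. K. Ahmed, N. Duffield, and R. A. Rossi. Temporal network sampling. arXiv:1910.08657, 2019.

[2] P. Holme and J. Saramäki. Temporal networks. *Physics Reports*, 2012.

[3] A. Paranjape, A. R. Benson, and J. Leskovec. Motifs in temporal networks. *WSDM*, 2017.

[4] P. Liu, A. R. Benson, and M. Charikar. Sampling methods for counting temporal motifs. *WSDM*, 2019.

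[5] I. Sarpe and F. Vandin. PRESTO: Simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. arXiv:2101.07152, 2021.

[6] J. Wang, Y. Wang, W. Jiang, Y. Li, and K.-L. Tan. Efficient sampling algorithms for approximate motif counting in temporal graph streams. arXiv:2211.12101, 2022.

[7] N. K. Ahmed, N. Duffield, T. L. Willke, and R. A. Rossi. On sampling from massive graph streams. *PVLDB*, 2017.

[8] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[9] D. M. Kane, K. Mehlhorn, T. Sauerwald, and H. Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.

[10] N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. Tracking join and self-join sizes in limited storage. *PODS*, 1999.

[11] R. Jayaram and J. Kallaugher. An optimal algorithm for triangle counting in the stream. *APPROX*, 2021.

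[12] J. Kallaugher, M. Kapralov, and E. Price. The sketching complexity of graph and hypergraph counting. *FOCS*, 2018.

[13] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[14] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[15] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.

[16] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.

[17] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[18] J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.

[19] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

[20] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

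[21] K. Kátai-Urbán, P. P. Pach, G. Pluhár, A. Pongrácz, and C. Szabó. On the word problem for syntactic monoids of piecewise testable languages. *Semigroup Forum*, 2012.

## A Proofs of Theorems

We use two facts throughout.

**Multilinearity.** In a rescaling, $x_r$ is the sum of the weights of the interactions with record $r$. The records in each set $J$ of Definition 1 are distinct. Hence a motif statistic is a multilinear polynomial in the weights, of degree at most $k$ and with nonnegative coefficients. The quantity $f_i$ is the sum of its terms that contain $w_i$, so $\sum_if_i\le kf$.

**Indexing.** Suppose $n$ independent fair bits are encoded into $s$ bits, using shared randomness, so that each bit can be recovered with probability at least $2/3$. By Fano's inequality, the message carries at least $1-H_2(1/3)>1/13$ bits of information about each of them, given the shared randomness. Independence then gives $n\le13s$.

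**Proof of Lemma 1.** The upper bound is immediate. For the lower bound, fix $f$ and a continuation $F$ of length $n>2k^3$, since continuations of smaller length are already short.

Put $q=k^2$ and $\ell=\lfloor n/q\rfloor$. Form $F'$ by keeping a uniformly random set of $q$ interactions of $F$ and repeating each $\ell$ times. By closure under rescaling, $F'$ is a short continuation. For $j\le k$ given interactions of $F$, the expected product of their new weights is
$$\rho_j=\ell^j\prod_{a<j}\frac{q-a}{n-a}.$$
We have $\rho_j\le(\ell q/n)^j\le1$ and
$$\rho_j\ge(1-q/n)^k\prod_{a<k}(1-a/q)\ge\tfrac12\cdot\tfrac12.$$
Therefore
$$\tfrac14f_i(RF)\le\mathbb Ef_i(RF')\le\tilde\sigma_i\,\mathbb Ef(RF')\le\tilde\sigma_if(RF).\qquad\square$$

**Proof of Theorem 1.** Let $\mathbb P^J$ be the law of the run in which every coin tossed for a member of $J$ is forced to land heads. For each terminating sequence of tosses, its $\mathbb P^J$-probability equals its original probability times the final value of $\prod_{i\in J}w_i$. Thus
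$$\mathbb E\prod_{i\in J}w_i=\mathbb P^J(\text{the run terminates}).$$

Consider an execution of Step 3 that never ends. Since $|J|\le m$, the sample contains an entry $j\notin J$. If only members of $J$ were chosen from some point on, then one of them would be chosen infinitely often, and its score, at least $w_i/N$, would tend to infinity. The score of $j$ would stay at most $\max\{1,w_j/N\}$, which contradicts the choice of a minimum.

Hence entries outside $J$ are chosen infinitely often. Each such choice ends the loop with probability $1/2$, so nontermination has $\mathbb P^J$-probability zero. The statement about $f$ follows by linearity. $\square$

**Proof of Theorem 2.** If $f(\mathbf 1)=0$, then $f$ vanishes identically. Otherwise normalize $f(\mathbf 1)=1$. We may assume $\tau\le1/2$, since the bound exceeds $1$ for larger $\tau$. Stop at the first time that $|f-1|>\varepsilon$. Every step taken then has $f_i\le2\tau$.

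Put $a=4\tau$ and define
$$\varphi(z)=\begin{cases}z^2,&0\le z\le a,\\2az-a^2,&z>a,\end{cases}\qquad\Phi=\sum_j\varphi(f_j).$$
The function $\varphi$ is convex, with $0\le\varphi'\le2a$. In particular,
$$0\le\Phi\le2a\sum_jf_j\le8k\tau f.\tag{2}$$

Consider a step $w_i\mapsto(1+\xi)w_i$, where $\xi$ is a fair sign. Let $f_{ij}$ be the sum of the terms containing both $w_i$ and $w_j$, with $f_{ii}=f_i$. The step changes $f$ by $\xi f_i$ and each $f_j$ by $\xi f_{ij}$.

For $j\ne i$, convexity shows that $\varphi(f_j)$ changes by at least $\xi\varphi'(f_j)f_{ij}$. For $j=i$, both outcomes lie in $[0,a]$, so the change is exactly $\xi\varphi'(f_i)f_i+f_i^2$. Hence the new potential $\Phi'$ satisfies
$$\Phi'-\Phi\ge\xi\Lambda+f_i^2,\qquad\Lambda=\sum_j\varphi'(f_j)f_{ij}.\tag{3}$$
Since $\sum_jf_{ij}\le kf_i$, we have $0\le\Lambda\le8k\tau f_i$.

Let $\lambda=\pm\varepsilon/(48k\tau)$ and $Y=\exp(\lambda(f-1)-\lambda^2\Phi)$. Then $|\lambda|\Lambda\le f_i/6$. By (3), the conditional expectation of the factor by which $Y$ changes is at most
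$$\cosh(\lambda f_i-\lambda^2\Lambda)\,\mathrm e^{-\lambda^2f_i^2}\le\exp\left(\tfrac{49}{72}\lambda^2f_i^2-\lambda^2f_i^2\right)\le1.$$
So $Y$ is a nonnegative supermartingale with initial value at most $1$.

At the stopping time, $f\le2+2\tau\le3$, and (2) gives $\Phi\le24k\tau$. If $f-1$ has the sign of $\lambda$ at that time, then
$$Y\ge\exp\big(|\lambda|\varepsilon-24k\tau\lambda^2\big)=\exp\left(\frac{\varepsilon^2}{96k\tau}\right).$$
The maximal inequality for nonnegative supermartingales, applied once for each sign, completes the proof. $\square$

The next two lemmas prove Theorem 3. Call a rescaling of $E$ *full* if it has exactly $m+1$ positive weights and total weight at most $2N$.

**Lemma 2 (Small Scores Give Accuracy).** *Suppose every full rescaling of $E$ has an entry with $\sigma_i\le\tau_0$. Then, for each $f\in\mathcal Q$ and $0<\varepsilon\le1$,*
$$\mathbb P\big(|f(R)-f(E)|>\varepsilon f(E)\big)\le4\exp\left(-\frac{\varepsilon^2}{384k\tau_0}\right).$$
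*The bound remains valid if a run whose sample weight ever exceeds $2N$ is also counted as a failure.*

**Proof.** Give unread interactions weight $1$ and discarded ones weight $0$. Then $f(w)=f(RF)$, where $F$ is the unread part of $E$. Arrivals do not change $w$, and coin tosses are steps of the kind in Theorem 2. The polynomial starts at $f(E)$ and ends at the output.

Let $g(w)=N-|E|+\sum_iw_i$, so that $g(\mathbf 1)=N$. Stop the run if $g$ exceeds $2N$. Before that, the sample is full at every toss. By Lemma 1, the chosen entry satisfies
$$\sigma_i\le4\min_j\tilde\sigma_j\le4\tau_0.$$
The unread part $F$ is a continuation of $R$, because $RF$ is a rescaling of $E$. Therefore $f_i\le4\tau_0f$ and $g_i=w_i\le4\tau_0g(\mathbf 1)$.

Apply Theorem 2 to the stopped run with $\tau=4\tau_0$, once to $f$ with accuracy $\varepsilon$ and once to $g$ with accuracy $1$. Outside the two exceptional events, the run is never stopped and its output is accurate. $\square$

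**Lemma 3 (A Summary Forces a Small Score).** *Suppose $E$ has an $(s,\alpha)$-summary, and $\tau_0=400\alpha ks/m\le1$. Then every full rescaling $R$ of $E$ has an entry with $\sigma_i\le\tau_0$.*

**Proof.** Suppose all scores exceed $\tau_0$. We encode more bits in the weights of $R$ than the summary can hold.

*(a) Witnesses.* Call an entry *light* if $w_i\le4N/m$. More than $m/2$ entries are light, since the total weight is at most $2N$. A light entry has $w_i/N\le\tau_0$. So it has a query $f^{(i)}$ and a continuation $F_i$ with
$$f^{(i)}_i(RF_i)>\tau_0z_i,\qquad z_i=f^{(i)}(RF_i)>0.$$

*(b) Limiting interference.* Put $b=\lceil6\alpha/\tau_0\rceil\le7\alpha/\tau_0$ and $p=1/(kb)$. For a set $B$ of entries, let $R^B$ be obtained by multiplying their weights by $1+b$.

Form $A$ by including each light entry independently with probability $p$. Call $i\in A$ *good* if
$$f^{(i)}(R^{A\setminus\{i\}}F_i)\le6z_i.$$
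Conditional on $i\in A$, multilinearity and independence bound the expectation of the left side by $(1+pb)^kz_i<3z_i$. By Markov's inequality, $i$ is good with conditional probability at least $1/2$.

Thus some outcome $A$ has at least $pm/4$ good members. Fix such an outcome and a set $A^*$ of exactly $\lfloor pm/4\rfloor$ good members.

*(c) Encoding.* For every $B\subseteq A^*$, the stream $R^B$ is a rescaling of $E$, and
$$|R^B|\le2N+b\cdot\frac{pm}{4}\cdot\frac{4N}{m}\le3N.$$
Each $F_i$ is a continuation of $R^B$, by closure under rescaling.

Let $i\in A^*$. If $i\notin B$, monotonicity and goodness give $f^{(i)}(R^BF_i)\le6z_i$. If $i\in B$, then
$$f^{(i)}(R^BF_i)\ge b\,f_i^{(i)}(RF_i)>6\alpha z_i.$$
Comparing the decoder's answer with $6\alpha z_i$ therefore determines whether $i\in B$, with probability at least $2/3$.

Indexing gives $\lfloor pm/4\rfloor\le13s$, so $pm<56s$. Consequently,
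$$m<56kbs\le\frac{392\alpha ks}{\tau_0}=0.98\,m,$$
a contradiction. $\square$

**Proof of Theorem 3.** Take $c=1/(384\cdot400)$. If $400\alpha ks/m>1$, the claimed bound exceeds $1$. Otherwise, combine Lemmas 2 and 3. $\square$

**Proof of Corollary 1.** The encoder runs the given algorithm on $R$ and sends its memory. The decoder resumes it on $F$ and submits $f$. Since $RF\in\mathcal C$ and $|RF|\le4N$, this is an $(s,\alpha)$-summary for every input, and Theorem 3 applies. For the bound in bits, halt Algorithm 1 if its total weight exceeds $2N$. Lemma 2 already counts this event as a failure. $\square$

**Proof of Theorem 4.**

*(a) Counting chains.* Let $d(e)$ be the larger degree of the two endpoints of $e$. To specify a chain of length $j$, choose a position at which $d$ is largest, choose the link $e$ there, and extend in both directions. Each extension has at most $2d(e)$ choices. Hence the number of chains of length $j$ is at most
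$$j\sum_{e\in K}(2d(e))^{j-1}\le j2^{j-1}D_j.\tag{4}$$

*(b) Removing the continuation.* Let $R$ be a full rescaling, and let $R^-$ be $R$ without the entries that carry its last timestamp. Group the occurrences of $u$ in $RF$ by the interactions they use from $F$. These interactions match a suffix of $u$. The remaining prefix must occur in $R$, strictly before the first of them.

Thus $Z_u(RF)$ is a nonnegative combination of a constant and counts $Z_v(R')$, where $v$ is a prefix of $u$ and $R'\in\{R,R^-\}$. The share of an entry in such a combination is at most its largest share in one term. For the upper bound in (i), it therefore suffices to bound shares in $R$ and in $R^-$ with no continuation.

*(c) Upper bound in (i).* Work in either of these two weighted streams, with entries numbered in stream order. For a chain $v$, let $A_v(i)$ and $B_v(i)$ be the total weights of its occurrences that end and start, respectively, at entry $i$. Define
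$$a_v(i)=\frac{A_v(i)}{\sum_{i'\le i}A_v(i')},\qquad b_v(i)=\frac{B_v(i)}{\sum_{i'\ge i}B_v(i')}.$$
In each case the numerators are nonnegative integers with sum at most $(2N)^k$. Using $y/(x+y)\le\ln((x+y)/x)$ after the first nonzero term, we obtain
$$\sum_ia_v(i)\le1+k\ln(2N),\qquad\sum_ib_v(i)\le1+k\ln(2N).\tag{5}$$

Fix a chain $u$ of length $l\le k$ and a position $j$. Put $v=(u_1,\dots,u_j)$. Let $S(i)$ be the total weight of the occurrences of $(u_{j+1},\dots,u_l)$ strictly later than entry $i$, with $S=1$ if $j=l$. The function $S$ is nonincreasing, so
$$Z_u=\sum_{i'}A_v(i')S(i')\ge S(i)\sum_{i'\le i}A_v(i').$$
The occurrences that use $i$ in position $j$ have weight $A_v(i)S(i)$. They therefore form at most an $a_v(i)$ fraction of $Z_u$. By symmetry, they also form at most a $b_{v'}(i)$ fraction, where $v'=(u_j,\dots,u_l)$.

Use the first bound when $j\le h$ and the second when $j>h$. In both cases, the chain involved has length at most $h$. Summing over positions, the share of $i$ in every $Z_u$ is at most
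$$\sum_{\text{chains }v,\ |v|\le h}\big(a_v(i)+b_v(i)\big).$$
By (4), (5), step (b), and $\sum_iw_i/N\le2$, we get $\sum_i\sigma_i(R)=O_k(D_h\log N)$. Lemma 2 thus applies with $\tau_0=O_k(D_h\log N)/m$. A union bound over at most $k|K|^k$ chains proves the claim.

*(d) Upper bound in (ii).* Group occurrences as in (b). Now $Z_u^\Delta(RF)$ is a nonnegative combination of a constant, the count $Z_u^\Delta(R)$, and counts $Y_{v,\theta}(R')$. Here $Y_{v,\theta}$ is the total weight of the occurrences of a prefix $v$ whose first timestamp is at least $\theta$. We may take $\theta$ to be a timestamp of $R$.

The shares in $Z_u^\Delta(R)$ sum to at most $k$. For fixed $v$ and $R'$, group the thresholds with $Y_{v,\theta}>0$ by the value of $\lfloor\log_2Y_{v,\theta}\rfloor$. There are $O(k\log N)$ groups.

Within a group, each share is at most twice the corresponding share at the smallest threshold. Indeed, lowering $\theta$ can only increase the numerator, and it increases the denominator by a factor less than $2$. Each group therefore contributes at most $2k$ to the sum of scores. By (4), $\sum_i\sigma_i(R)=O_k(D_k\log N)$, and we conclude as in (c).

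*(e) Setup for the lower bounds.* Streaming an arbitrary subset of $K$ shows that $\Omega(|K|)$ bits are needed, by indexing with chains of length one. Vertices of degree less than $2k$ contribute only $O_k(|K|)$ to $D_h$ and $D_k$. It remains to account for the other vertices.

Orient $G$ so that each vertex $v$ has at least $\lfloor\deg(v)/2\rfloor$ outgoing links. Such an orientation is obtained from Euler tours after joining the odd-degree vertices to an auxiliary vertex. At each $v$ of degree at least $2k$, choose $k$ disjoint groups of outgoing links, each of size
$$q_v=\lfloor\deg(v)/(2k)\rfloor\ge\deg(v)/(4k).$$
Every sequence of these links is a chain. Different vertices use disjoint links, so the streams built for them can be concatenated without interference. We describe the stream at one vertex, write $q=q_v$, and use distinct timestamps throughout.

*(f) Lower bound in (i).* Use $2h-1\le k$ groups. Name their links $o_{j,x}$ and $c_{j,x}$ for $1\le j<h$, and $e_x$, where $x\in[q]$. We encode one bit for each $(x_1,\dots,x_h)\in[q]^h$.

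Let $W(x_1,\dots,x_{h-1})$ list the links $e_{x_h}$ whose bits equal $1$. For $j=h-1,\dots,1$, define by concatenation
$$W(x_1,\dots,x_{j-1})=\prod_{x=1}^{q}\Big(o_{j,x}\ W(x_1,\dots,x_{j-1},x)\ c_{j,x}\Big).$$
The stream is $W()$. Consider the chain
$$o_{1,x_1},\dots,o_{h-1,x_{h-1}},\ e_{x_h},\ c_{h-1,x_{h-1}},\dots,c_{1,x_1}.$$
Its outermost pair of links occurs only once, which confines the rest of any occurrence to $W(x_1)$. Repeating this argument shows that its count equals the encoded bit.

Over all vertices, we encode $\sum_vq_v^h$ bits in a stream of length at most $2h\sum_vq_v^h\le D_h$. Indexing and (e) give $\Omega_k(D_h)$.

*(g) Lower bound in (ii).* There are $q^k$ chains that take their $j$-th link from group $j$ for every $j$. Give each its own time interval of length at most $\Delta$, with the intervals more than $\Delta$ apart. List a chain in its interval exactly when its bit is $1$. Its windowed count equals that bit. The total length is at most $k\sum_vq_v^k\le D_k$, so indexing and (e) apply.

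*(h) Proof of (iii).* For each chain $u$ from (g), let $P_1=u_1$, let $Q_1$ be empty, and put
$$P_{j+1}=P_j\,u_{j+1}\,Q_j,\qquad Q_{j+1}=Q_j\,u_{j+1}\,P_j.$$
Treat links as noncommuting variables. For a word $W=e_1\cdots e_n$, let $\mu(W)=(1+e_1)\cdots(1+e_n)$. The coefficients of $\mu(W)$ are the ordered counts in $W$.

We claim that $\mu(P_j)-\mu(Q_j)$ has no terms of degree below $j$, and that its degree-$j$ part $L_j$ has coefficient $1$ on $u_1\cdots u_j$. This holds for $j=1$. If $y$ is the linear part of $\mu(Q_j)$, expanding the recursion cancels all terms of degree at most $j$ and gives
$$L_{j+1}=L_j(u_{j+1}+y)-(u_{j+1}+y)L_j.$$
Since $L_j$ and $y$ involve only $u_1,\dots,u_j$, the claim follows by induction.

Now concatenate, over all these chains, the word $P_k$ if the chain's bit is $1$ and $Q_k$ otherwise. The degree-$k$ part of $\mu$ for the whole stream is a fixed polynomial plus the sum of the $L_k$ whose bits are $1$. The monomial $u$ occurs only in its own $L_k$, because every other chain lacks one of its links. Hence $Z_u$ equals a known constant plus the bit of $u$. The total length is at most $2^k\sum_vq_v^k\le D_k$, and indexing with (e) completes the proof. $\square$
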